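# Many Ellipsoids Discriminant Analysis: How Many Linear Features Do k Gaussian Classes Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

If $k$ Gaussian classes share one covariance matrix, then $k-1$ linear features suffice for optimal classification. When every class has its own covariance ellipsoid, no exact reduction exists in general, and pairwise methods such as the Two Ellipsoids SVM use $\binom k2$ directions.

We show that a nearly linear number of features is enough to compete with every classifier that tolerates a small relative change of the covariances. Let $\mathrm{Risk}_\theta$ be the best risk that can be guaranteed when each covariance may change by a factor $e^{\pm\theta}$. For any $k$ nondegenerate Gaussian classes, in any dimension, we construct $O(k\log^4k\,\log(k/\delta)/(\varepsilon\theta)^2)$ linear features on which the quadratic discriminant has risk at most $(1+\varepsilon)\mathrm{Risk}_\theta+\delta$. No separation of the classes is assumed. For fixed $\varepsilon$, this number is optimal in the worst case up to the factor $\log^4k$.

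As a consequence, for Gaussian classes and fixed accuracy, $k\,\mathrm{polylog}\,k$ features match the best unanimous one-versus-one linear classifier. Order $k^2$ features can be necessary if the decision regions must remain convex. We also obtain a nearly linear bound for log-concave classes with large pairwise margins.

**Keywords:** discriminant analysis, Mahalanobis distance, multi-class classification, dimension reduction, data preprocessing

## 1. Introduction

Reducing data to a few linear features is one of the oldest tools in classification. The basic result goes back to Fisher [1] and Rao [2]: for $k$ Gaussian classes with a common covariance, all the information about the label lies in $k-1$ directions. Real classes seldom have the same shape. For two classes this led to the Anderson–Bahadur rule [3], the Maxi-Min Margin Machine (M⁴) [4] and the Two Ellipsoids SVM (2eSVM) of Czarnecki and Tabor [5]. The last of these handles two different covariance ellipsoids by one linear preprocessing step, followed by a standard classifier.

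Czarnecki and Tabor ask how their approach should be extended to many classes. One can treat each pair separately, but this produces $\binom k2$ directions. One can also look for a projection that loses no information, but for generic unequal covariances it has to keep the whole space [6, 7]. It is therefore natural to ask what remains of the Fisher–Rao theorem when every class has its own ellipsoid.

We show that it survives up to logarithmic factors, provided that each ellipsoid is given a small tolerance. Our benchmark is the best classifier on the full space, of arbitrary form, whose error on each class is measured under the worst covariance within a factor $e^{\pm\theta}$ of the true one. The construction has three steps:

1. select features greedily until all classes of very different shapes can be told apart,
2. give each class a short list of representatives of similar shape,
3. add the few directions in which a class differs from its representatives.

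We obtain the following results.

- For arbitrary Gaussian classes, $O(k\log^4k\,\log(k/\delta)/(\varepsilon\theta)^2)$ features match the benchmark up to a factor $1+\varepsilon$ and an additive term $\delta$ (Theorem 1).
- In the worst case $\Omega(k\log(k/\delta)/\theta^2)$ features are necessary. In particular, the tolerance cannot be removed (Theorem 2).
- For Gaussian classes, $k\cdot\mathrm{poly}(\log k,\log q,1/\varepsilon)$ features match, up to $\varepsilon$, every rule that assigns to each class a polyhedron with $q$ facets. This statement involves no tolerance (Theorem 3).
- For log-concave classes, $k\cdot\mathrm{polylog}(k/\delta)$ features give error at most $\delta$ plus a sum of terms exponentially small in the pairwise margins (Theorem 4).

The main differences from pairwise 2eSVM are that the features are shared by all pairs and that the final classifier is quadratic. Some such change of classifier is unavoidable, since convex decision regions may require $\Omega(k^2)$ features (Example 1).

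Our problem belongs to heteroscedastic discriminant analysis. For two classes, the Fukunaga–Koontz transform [8] selects the directions in which the covariances differ most. For many classes, projections have been chosen by maximum likelihood [9] and by pairwise Chernoff criteria [10]. These methods optimize a criterion for a prescribed dimension. They do not bound the dimension needed to reach a given risk.

Such bounds appear in work on Gaussian mixtures, where the labels are hidden and the computational problem is harder. About $k$ dimensions suffice for spherical components [11], or when the pooled covariance is small in the Fisher subspace [12]. General components can be kept distinct in $O(k^2)$ coordinates [13]. Reductions to $\mathrm{poly}(k)$ dimensions are known for separated components that are centered or have equal covariances [14]. We know of no earlier subquadratic bound that controls the risk for arbitrary covariances.

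Several of our tools come from elsewhere. Uncertain covariances are standard in robust classification [15], and comparing experiments by simulating one from another is the idea behind Le Cam's approximate sufficiency [16]. The count in the first step adapts the girth argument for greedy spanners [17]. The second step is exponential shift clustering [18, 19]. What is new is their use with a distance between ellipsoids that grows with the feature space and is always attained on a small subspace.

Section 2 explains the geometry and Section 3 proves the two main theorems. Section 4 gives pseudo-code and Section 5 discusses its cost. Section 6 compares the method with pairwise linear classifiers.

## 2. Geometrical intuition

Consider first two Gaussian classes, and diagonalize their covariances simultaneously. Directions in which the variances agree up to a factor $e^{\pm\theta}$ say nothing reliable about shape, because a permitted perturbation makes these variances equal. If the remaining directions are few, we keep them together with one direction for the means. If they are many, then about $\log(1/\delta)/\theta^2$ of them already determine the label with error $\delta$.

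With $k$ classes, each pair may have its own informative direction. Take one coordinate $x_{ab}$ for every pair $\{a,b\}$. Let classes $a$ and $b$ be concentrated near two different values of this coordinate, and let all other classes be widely spread along it. A hyperplane separating $a$ from $b$ must then have its normal almost parallel to this coordinate. All $\binom k2$ coordinates seem necessary.

However, $x_{ab}$ also distinguishes $a$ from every third class, because $a$ is thin along it and the third class is wide. A quadratic rule can use this difference.

This sharing follows from the triangle inequality. Suppose that new features move $a$ far from $b$. Then along every short chain of classes from $a$ to $b$, some consecutive pair must be far apart as well. Hence the pairs that need their own features cannot form a short cycle, and a graph without short cycles has few edges.

This argument identifies the shape of the true class approximately. To separate classes of similar shapes, we compare them with a common representative. Up to the tolerance, each of them differs from the representative in its mean and in a few eigendirections. Those directions are counted once per class, as in the theorem of Fisher and Rao.

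## 3. Theory

We are given $k\ge2$ classes $P_a=N(\mu_a,\Sigma_a)$ in $\mathbb R^d$, with positive definite covariances and priors $\pi_a$. A subspace $W\subset\mathbb R^d$ represents the features $x\mapsto\langle w,x\rangle$, $w\in W$. The number of features is $\dim W$.

Let $\mathrm{Risk}(W)$ be the least probability of error of a classifier that sees only these features. The projected classes are Gaussian, so this risk is attained by the quadratic discriminant.

**Geometrical formulation: classical discriminant analysis.** *Find a small subspace $W$ with $\mathrm{Risk}(W)=\mathrm{Risk}(\mathbb R^d)$.*

Write $\Sigma\approx_\theta\Sigma'$ if $e^{-\theta}\Sigma'\preceq\Sigma\preceq e^\theta\Sigma'$, and put

$$\mathrm{Risk}_\theta=\inf_h\sum_a\pi_a\sup_{\Sigma\approx_\theta\Sigma_a}N(\mu_a,\Sigma)\{x:h(x)\ne a\}.$$

The infimum is over all Borel maps $h:\mathbb R^d\to\{1,\dots,k\}$. Thus $\mathrm{Risk}_0$ is the Bayes risk.

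**Geometrical formulation: many ellipsoids.** *Given $\varepsilon,\theta\in(0,1]$ and $\delta\in(0,1/2]$, find a small subspace $W$ with $\mathrm{Risk}(W)\le(1+\varepsilon)\mathrm{Risk}_\theta+\delta$.*

The construction has a parameter $T\ge1$, which will be $\ln(k/\delta)$ in Theorem 1. We set

$$L=2\lceil\log_2k\rceil,\qquad \Delta=\frac{12L\ln(4k)}{\varepsilon},\qquad R=\Big\lceil\frac{80\,T\Delta^2}{\theta^2}\Big\rceil. \tag{3.1}$$

We begin with a distance between ellipsoids. Let $\varphi(t)=\frac12\ln\cosh(t/2)$. This function is even and convex, and it satisfies

$$\varphi(t)\le\min\Big\{\frac{t^2}{16},\frac{|t|}4\Big\},\qquad \varphi(2t)\le4\varphi(t),\qquad \varphi(t)\ge\frac{t^2}{17}\ \text{ for }|t|\le1. \tag{3.2}$$

For a finite real vector $\lambda$, define

$$\Psi(\lambda)=\max_{|I|\le R}\sum_{i\in I}\varphi(\lambda_i),\qquad \|\lambda\|_\Psi=\inf\{s>0:\Psi(\lambda/s)\le T\}.$$

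Then $\|\cdot\|_\Psi$ is a norm. It is invariant under permutations, nondecreasing in each $|\lambda_i|$, and unchanged by appending zeros. For $s>0$ we have $\|\lambda\|_\Psi\le s$ iff $\Psi(\lambda/s)\le T$.

Given positive definite $S,S'$, choose a basis $(v_i)$ of $W$ that is orthonormal for the form $w^TS'w$ and orthogonal for the form $w^TSw$. Let $\lambda_W(S,S')$ be the vector with entries $\ln(v_i^TSv_i)$, and put

$$D_W(S,S')=\|\lambda_W(S,S')\|_\Psi.$$

We write $\lambda_W(a,b)$ and $D_W(a,b)$ when $S=\Sigma_a$ and $S'=\Sigma_b$. We omit the subscript when $W=\mathbb R^d$, and we set $D_{\{0\}}=0$. Distances obtained in this way from symmetric norms are classical [20].

**Proposition 1.** *The following hold.*

1. *$D_W$ is symmetric and satisfies the triangle inequality.*
2. *If $W'\subset W$, then $D_{W'}\le D_W$.*
3. *For every pair $a,b$ there is a subspace $G(a,b)$ of dimension at most $R$ such that $D_{G(a,b)}(a,b)=D(a,b)$.*
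4. *If $D(a,c)\le\Delta$, then fewer than $R$ entries of $\lambda(a,c)$ exceed $\theta/2$ in absolute value.*

*Proof.* (1) Exchanging the two matrices changes the signs of the entries, which gives symmetry. Let $A,B,C$ be the matrices of three positive forms on $W$. The entries of $\lambda_W(A,C)$ are twice the logarithms of the singular values of

$$A^{1/2}C^{-1/2}=(A^{1/2}B^{-1/2})(B^{1/2}C^{-1/2}).$$

By Horn's inequality for singular values of products [21], $\lambda_W(A,C)$ is majorized by $\lambda_W(A,B)+\lambda_W(B,C)$, with both summands in decreasing order. A permutation invariant norm is monotone under majorization, so the triangle inequality follows.

(2) Let $p=\dim W'$ and $n=\dim W$, and order the corresponding vectors $\lambda'$ and $\lambda$ decreasingly. Cauchy interlacing gives $\lambda_i\ge\lambda_i'\ge\lambda_{i+n-p}$. Match each nonnegative $\lambda_i'$ with $\lambda_i$, and each negative $\lambda_i'$ with $\lambda_{i+n-p}$. The matching is injective and does not decrease absolute values.

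(3) Take the span of the $\min(R,d)$ basis vectors with the largest $|\lambda_i|$.

(4) Otherwise, by (3.1) and (3.2),

$$\Psi(\lambda(a,c)/\Delta)\ge R\,\varphi\Big(\frac{\theta}{2\Delta}\Big)\ge\frac{R\theta^2}{68\Delta^2}>T.\qquad\square$$

The first step of the construction finds one subspace that detects all large differences of shape.

**Lemma 1.** *There is a subspace $W_0$ with $\dim W_0\le2kR$ such that, for all $a,b$,*

$$D_{W_0}(a,b)\le1\quad\Longrightarrow\quad D(a,b)\le L. \tag{3.3}$$

*Proof.* Start with $W=\{0\}$ and inspect each unordered pair once. If $D_W(a,b)\le1$ and $D(a,b)>L$, mark the pair and replace $W$ by $W+G(a,b)$. By Proposition 1(2) and (3), the final space $W_0$ satisfies (3.3). It remains to show that at most $2k$ pairs are marked.

Suppose that the marked pairs contain a cycle of length at most $L$. Let $\{a,b\}$ be its earliest marked edge, and let $W$ be the space immediately after that step. Then $D_W(a,b)>L$. Every other edge of the cycle was marked later, so it had distance at most $1$ on a space containing $W$. Hence it has distance at most $1$ on $W$. The triangle inequality gives $D_W(a,b)\le L-1$, a contradiction.

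Now consider a graph with $k$ vertices and more than $2k$ edges. Repeatedly deleting vertices of degree at most two leaves a nonempty subgraph of minimum degree at least three. If this subgraph had no cycle of length at most $L$, the nonbacktracking walks of length at most $L/2$ from one vertex would have distinct endpoints. There are more than $2^{L/2}\ge k$ such walks, which is impossible. $\square$

The second step chooses the representatives. The argument is that of [18, 19], and we include it for completeness.

**Lemma 2.** *There are a random map $r:\{1,\dots,k\}\to\{1,\dots,k\}$ and random sets of classes $C_a$ such that $\mathbb E|C_a|\le1+\varepsilon$ for every $a$, and such that always:*

1. *$r(b)\in C_a$ whenever $D(a,b)\le L$;*
2. *$D(a,c)\le\Delta$ for all $c\in C_a$;*
3. *$\sum_a|C_a|\le2k$.*

*Proof.* Let $\xi_1,\dots,\xi_k$ be independent exponential variables with rate $\nu=\varepsilon/(10L)$. Put

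$$s_a(c)=\xi_c-D(a,c),\qquad r(a)=\arg\max_c s_a(c),\qquad C_a=\{c:s_a(c)\ge\max s_a-2L\}. \tag{3.4}$$

The maximizers are almost surely unique. If $D(a,b)\le L$, then $|s_a-s_b|\le L$ everywhere, which proves (1). Since $s_a(a)\ge0$, every $c\in C_a$ satisfies $D(a,c)\le\xi_c+2L$.

For every real $t$ we have $\Pr(\xi_c\ge t-2L)\le e^{2\nu L}\Pr(\xi_c\ge t)$. Conditioning on the other variables gives

$$\Pr(c\in C_a)\le e^{2\nu L}\Pr(r(a)=c).$$

Summing over $c$ yields $\mathbb E|C_a|\le e^{\varepsilon/5}\le1+\varepsilon/4$.

Consider the event

$$\max_c\xi_c\le\frac{\ln(4k)}\nu\qquad\text{and}\qquad\sum_a(|C_a|-1)\le k. \tag{3.5}$$

The first condition fails with probability at most $1/4$ by the union bound. The second fails with probability at most $1/4$ by Markov's inequality. We condition on (3.5), so that (2) and (3) hold. This at most doubles the expectation of the nonnegative variable $|C_a|-1$. $\square$

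For the third step, let $F(a,c)$ be the span of $\Sigma_c^{-1}(\mu_a-\mu_c)$ and of all solutions $v$ of

$$\Sigma_av=e^{\lambda}\Sigma_cv\qquad\text{with }|\lambda|>\theta/2.$$

By Proposition 1(4), $\dim F(a,c)\le R$ whenever $c\in C_a$.

Given the features of a point $X$, define its *completion* $X^{(c)}$ to be a point drawn from $P_c$ conditioned on having the same features.

**Lemma 3.** *If $W\supset F(a,c)$ and $X\sim P_a$, then $X^{(c)}\sim N(\mu_a,\Sigma)$ for some $\Sigma\approx_\theta\Sigma_a$.*

*Proof.* Change coordinates by $x\mapsto\Sigma_c^{-1/2}(x-\mu_c)$ and $w\mapsto\Sigma_c^{1/2}w$, so that $P_c=N(0,I)$. Now $W$ contains $\mu_a$. It also contains the span $U$ of the eigenvectors of $\Sigma_a$ with eigenvalues outside $[e^{-\theta/2},e^{\theta/2}]$.

Let $\Pi$ be the orthogonal projection onto $W$. Then $X^{(c)}=\Pi X+(I-\Pi)Z$, where $Z$ is an independent standard Gaussian vector. So $X^{(c)}$ is Gaussian, with mean $\Pi\mu_a=\mu_a$ and covariance

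$$\Sigma=\Pi\Sigma_a\Pi+I-\Pi. \tag{3.6}$$

The projection $\Pi$ is the identity on $U$ and preserves $U^\perp$. Hence $\Sigma$ and $\Sigma_a$ preserve both subspaces and agree on $U$. For $w\in U^\perp$, the two numbers

$$w^T\Sigma_aw\qquad\text{and}\qquad w^T\Sigma w=(\Pi w)^T\Sigma_a(\Pi w)+\|w-\Pi w\|^2$$

lie between $e^{-\theta/2}\|w\|^2$ and $e^{\theta/2}\|w\|^2$. Thus $\Sigma\approx_\theta\Sigma_a$. $\square$

We can now prove the main result. It says that the features suffice to simulate a full observation from a slightly perturbed version of the true class, without knowing which class that is.

**Theorem 1.** *Let $P_1,\dots,P_k$ be nondegenerate Gaussian measures on $\mathbb R^d$, let $\varepsilon,\theta\in(0,1]$, and let $\delta\in(0,1/2]$. There is a random subspace $W$, always satisfying*

$$\dim W=O\Big(\frac{k\log^4k\,\log(k/\delta)}{\varepsilon^2\theta^2}\Big),$$

*and a randomized map that sends the features of $X$ to a point $\tilde X\in\mathbb R^d$, with the following property. For every class $a$ and every Borel set $B$, if $X\sim P_a$ is independent of the construction, then*

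$$\Pr(\tilde X\in B)\le(1+\varepsilon)\sup_{\Sigma\approx_\theta\Sigma_a}N(\mu_a,\Sigma)(B)+\delta. \tag{3.7}$$

*The probability includes the choice of $W$. Consequently, for all priors,*

$$\mathbb E\,\mathrm{Risk}(W)\le(1+\varepsilon)\,\mathrm{Risk}_\theta+\delta.$$

*In particular, for given priors some fixed $W$ satisfies this bound.*

*Proof.* Take $T=\ln(k/\delta)$ and

$$W=W_0+\sum_a\sum_{c\in C_a}F(a,c). \tag{3.8}$$

By Lemmas 1 and 2, $\dim W\le4kR$, which has the stated order. Fix for the moment the random choices of Lemma 2.

Let $p_b$ be the density of the features under $P_b$. Let $\hat b$ maximize $p_b$ at the observed features, and put

$$\tilde X=X^{(r(\hat b))}.$$

Suppose that $X\sim P_a$. The Bhattacharyya coefficient of two Gaussians [22] is the product of a factor depending on the means, which is at most one, and the factor $\prod_i\cosh(\lambda_i/2)^{-1/2}$. Here $\lambda=\lambda_W(a,b)$. Therefore

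$$\Pr(\hat b=b)\le\int_{\{p_b\ge p_a\}}p_a\le\int\sqrt{p_ap_b}\le e^{-\Psi(\lambda_W(a,b))}. \tag{3.9}$$

If $D(a,b)>L$, then $D_W(a,b)\ge D_{W_0}(a,b)>1$ by (3.3), so the right side of (3.9) is less than $e^{-T}=\delta/k$. Thus $D(a,\hat b)\le L$ with probability at least $1-\delta$, and on this event $r(\hat b)\in C_a$.

Generate all $k$ completions on one probability space. The union bound and Lemma 3 give

$$\Pr(\tilde X\in B)\le\delta+\sum_{c\in C_a}\Pr(X^{(c)}\in B)\le\delta+|C_a|\sup_{\Sigma\approx_\theta\Sigma_a}N(\mu_a,\Sigma)(B).$$

This step does not require $\hat b$ to be independent of the completions. Averaging over the choices of Lemma 2 proves (3.7).

Finally, let $h$ be any classifier. For each realization of the construction, $h(\tilde X)$ is a randomized classifier that sees only the features, so its risk is at least $\mathrm{Risk}(W)$. Apply (3.7) with $B=\{h\ne a\}$, sum with the weights $\pi_a$, and take the infimum over $h$. $\square$

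**Remark 1.** Inequality (3.7) does not mention the priors or the classifier. It therefore also covers classes that are Gaussian mixtures. In that case $k$ is the total number of components, and the tolerance applies to each component.

We next show that, for fixed $\varepsilon$, only the factor $\log^4k$ can be improved.

**Theorem 2.** *Let $k\ge2$, $\theta\in(0,1]$ and $\delta\in(0,1/8]$. In a sufficiently large dimension there are $k$ equiprobable Gaussian classes for which every $W$ with $\mathrm{Risk}(W)\le2\,\mathrm{Risk}_\theta+\delta$ satisfies*

$$\dim W\ge\frac{k\ln(k/\delta)}{2400\,\theta^2}.$$

*Proof.* Split $\mathbb R^{kn}$ into $k$ blocks of size $n$, with orthogonal projections $\Pi_a$. Let

$$P_a=N(0,I+\tau\Pi_a),\qquad \tau=e^{3\theta}-1\le20\theta.$$

Consider the classifier that chooses the block of largest norm. If $\Sigma\approx_\theta\Sigma_a$, then block $a$ has covariance at least $e^{2\theta}I$, and every other block has covariance at most $e^\theta I$. The error of this classifier is therefore at most

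$$\Pr(\chi_n^2\le e^{-\theta/2}n)+(k-1)\Pr(\chi_n^2\ge e^{\theta/2}n).$$

This tends to zero with $n$. Choose $n$ so that $\mathrm{Risk}_\theta\le\delta/2$.

Let $W$ satisfy the assumption and let $m=\dim W$. Some classifier on $W$ is then correct with probability $p\ge1-2\delta$. In an orthonormal basis of $W$, class $a$ has law $Q_a=N(0,I+\tau M_a)$, where $M_a\succeq0$ and $\sum_aM_a=I_m$. Put $Q_0=N(0,I_m)$.

Let $J$ denote the sum of the two Kullback–Leibler divergences between a pair of measures. The eigenvalues $x_i$ of $M_a$ lie in $[0,1]$, so

$$J(Q_a,Q_0)=\frac12\sum_i\frac{\tau^2x_i^2}{1+\tau x_i}\le\frac{\tau^2}2\operatorname{tr}M_a.$$

Draw a uniform label $a$, and then draw the features either from $Q_a$ or from $Q_0$. The two joint laws have $J$-divergence at most $\tau^2m/(2k)$. The classifier is correct with probability $p$ under the first law and $1/k$ under the second. The data processing inequality gives

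$$\frac{\tau^2m}{2k}\ge\Big(p-\frac1k\Big)\ln\frac{p(k-1)}{1-p}\ge\frac14\ln\frac{3k}{16\delta}\ge\frac1{12}\ln\frac k\delta.$$

The last step uses $k/\delta\ge16$. Since $\tau\le20\theta$, the theorem follows. $\square$

## 4. Many Ellipsoids Discriminant Analysis formulation

The completions are needed only in the proof. Once $W$ is known, the ordinary quadratic discriminant (QDA) is optimal on the reduced data. The method is thus a linear preprocessing step followed by a standard classifier.

**Algorithm 1.** Many Ellipsoids Discriminant Analysis

```
 1: procedure TRAIN(μ, Σ, π, ε, θ, δ)
 2:     T ← ln(k/δ); compute L, Δ, R from (3.1)
 3:     W ← {0}
 4:     for each pair {a,b} do                    ▷ very different shapes
 5:         if D_W(a,b) ≤ 1 and D(a,b) > L then W ← W + G(a,b)
 6:     repeat                                    ▷ representatives
 7:         draw ξ and compute the sets C_a from (3.4)
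 8:     until (3.5) holds
 9:     for each a and each c in C_a do           ▷ similar shapes
10:         W ← W + F(a,c)
11:     A ← a matrix whose rows form a basis of W
12:     g ← QDA with means Aμ_a, covariances AΣ_aAᵀ and priors π_a
13:     return A, g
14:
15: procedure PREDICT(A, g, x)
16:     return g(Ax)
```

The matrix $A$ does not depend on the priors. The scores of $g$ are polynomials of degree two, so $g$ belongs to the hypothesis class of a multi-class SVM with the inhomogeneous quadratic kernel on the reduced data.

## 5. Scalability

We count exact operations on real numbers and matrices.

**Remark 2.** Algorithm 1 uses $O(k^2)$ products, inversions and eigendecompositions of matrices of order at most $d$, and $O(k^2)$ evaluations of $\|\cdot\|_\Psi$. With $m=\dim W$, a prediction costs $O(dm+km^2+k)$ operations.

*Proof.* Every pair is inspected once, and at most $2k$ spaces $F(a,c)$ are added. Lines 6–8 are repeated at most twice in expectation and use only the stored distances. A prediction applies $A$ and evaluates $k$ quadratic polynomials in $m$ variables. $\square$

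The features can also be computed from estimated moments. Write $\|x\|_\Sigma^2=x^T\Sigma^{-1}x$.

**Remark 3.** Let $\kappa=\min\{\delta,\theta/(18\Delta)\}$. Suppose that the classes are Gaussian and that

$$\hat\Sigma_a\approx_\kappa\Sigma_a,\qquad\|\hat\mu_a-\mu_a\|_{\Sigma_a}\le\kappa\qquad\text{for all }a.$$

Construct $W$ from these estimates, with $\theta/2$ in place of $\theta$ and with $T=4\ln(k/\delta)$. Then, for the true classes,

$$\mathbb E\,\mathrm{Risk}(W)\le(1+\varepsilon)\mathrm{Risk}_\theta+3\delta.$$

By standard Gaussian concentration [23], the empirical moments of $O((d+\log(k/\delta))/\kappa^2)$ points per class meet the assumption with probability at least $1-\delta$. The sample size needed to find the features is thus linear in $d$.

*Proof.* The entries of $\lambda=\lambda_W(\Sigma_a,\hat\Sigma_a)$ are at most $\kappa$ in absolute value. Now $R\le324T\Delta^2/\theta^2$, so $\Psi(4\lambda)\le R\kappa^2\le T$. This means that $D_W(\Sigma_a,\hat\Sigma_a)\le1/4$.

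It follows that $D_W(\hat\Sigma_a,\hat\Sigma_b)>1$ implies $D_W(a,b)>1/2$. By (3.2), this gives $\Psi(\lambda_W(a,b))>T/4=\ln(k/\delta)$. Define $\hat b$ using the true densities. As in Theorem 1, inequality (3.9) shows that $r(\hat b)\in C_a$ with probability at least $1-\delta$.

For $c\in C_a$, complete the features using $N(\hat\mu_c,\hat\Sigma_c)$, and use the coordinates of Lemma 3 for the estimated classes. The completion has covariance

$$\Pi\Sigma_a\Pi+I-\Pi\ \approx_\kappa\ \Pi\hat\Sigma_a\Pi+I-\Pi\ \approx_{\theta/2}\ \hat\Sigma_a\ \approx_\kappa\ \Sigma_a,$$

and $\theta/2+2\kappa\le\theta$. Its mean differs from $\mu_a$ by $v=(I-\Pi)(\mu_a-\hat\mu_a)$. Since $W^\perp\subset U^\perp$, and $\hat\Sigma_a\preceq e^{\theta/4}I$ on $U^\perp$,

$$\|v\|\le e^{\theta/8}\|\mu_a-\hat\mu_a\|_{\hat\Sigma_a}\le2\kappa.$$

The covariance of the completion is the identity on $W^\perp$, so this shift changes probabilities by at most $\kappa$. The proof of Theorem 1 now gives the bound $(1+\varepsilon)(\mathrm{Risk}_\theta+\kappa)+\delta$. $\square$

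## 6. Evaluation

We now compare the method with pairwise linear classifiers. The comparison is theoretical. The constants in (3.1) are large, and we make no claim about performance for small $k$.

### 6.1. Gaussian case

A *$q$-facet rule* consists of pairwise disjoint polyhedra $K_1,\dots,K_k$, each an intersection of at most $q$ halfspaces. Its risk is $\sum_a\pi_a(1-P_a(K_a))$. Let $\mathrm{OPT}_q$ be the infimum of these risks.

The case $q=k-1$ includes linear machines and hyperplane trees with one leaf per class. It also includes *unanimous* one-versus-one rules, in which a class must win all its pairwise comparisons and a point without such a winner counts as an error. The hyperplanes may come from 2eSVM, M⁴ or any other method.

Polyhedral rules automatically tolerate changes of covariance. To show this, we use two facts about the standard Gaussian measure. First, conditioning it on a convex set gives covariance at most $I$ [25]. Second, by Nazarov's bound [24], an intersection of $q$ halfspaces has Gaussian surface area at most $\beta=\sqrt{2\ln q}+2$. The estimate of the trace below is the bound on convex influence from [26].

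**Lemma 4.** *If $K$ is an intersection of $q$ halfspaces and $\Sigma'\approx_\theta\Sigma$, then*

$$|N(\mu,\Sigma')(K)-N(\mu,\Sigma)(K)|\le\theta\beta^2.$$

*Proof.* We may assume that $K$ has nonempty interior, $\mu=0$, $\Sigma=I$, and $\Sigma'=e^H$ with $H$ symmetric of operator norm at most $\theta$. Put $f(t)=N(0,e^{tH})(K)$. Differentiating the density gives

$$f'(t)=-\tfrac12\operatorname{tr}(HM),\qquad M=\mathbb E\big[(I-ZZ^T)\mathbf 1_{K_t}(Z)\big],\qquad K_t=e^{-tH/2}K,$$

where $Z$ is standard Gaussian. It suffices to bound the trace norm of $M$ by $2\beta^2$.

Let $p=\Pr(Z\in K_t)$, and let $z$ and $V$ be the conditional mean and covariance. Then $M=p(I-V)-pzz^T$. We have $V\preceq I$, and $p\|z\|^2\le1$ by the Cauchy–Schwarz inequality. So the trace norm of $M$ is at most $\operatorname{tr}M+2$.

Let the facets of $K_t$ lie in the hyperplanes $\langle u_i,x\rangle=b_i$, with outer unit normals $u_i$. Let $A_i$ be their Gaussian surface areas. The divergence theorem gives $\operatorname{tr}M=\sum_ib_iA_i$. Facets with $b_i\le\beta$ contribute at most $\beta^2$. Since $A_i\le e^{-b_i^2/2}$, the others contribute at most $q\beta e^{-\beta^2/2}\le\beta$. The trace norm is therefore at most $\beta^2+\beta+2\le2\beta^2$. $\square$

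**Theorem 3.** *For any $k$ nondegenerate Gaussian classes, any priors, any $q\ge1$ and any $\varepsilon\in(0,1]$, there is a subspace $W$ with*

$$\dim W=O\Big(\frac{k\log^4k\,\log^2(2q)\,\log(k/\varepsilon)}{\varepsilon^4}\Big)\qquad\text{and}\qquad\mathrm{Risk}(W)\le\mathrm{OPT}_q+\varepsilon.$$

*Proof.* Take $\theta=\varepsilon/(4\beta^2)$. Lemma 4 gives $\mathrm{Risk}_\theta\le\mathrm{OPT}_q+\varepsilon/4$. Apply Theorem 1 with both remaining parameters equal to $\varepsilon/4$. $\square$

The classifier on the reduced data cannot in general be taken polyhedral. The example from Section 2 shows this.

**Example 1.** Fix $\rho>0$ and let $s=1/(7\rho k^3)$. Use one coordinate for each unordered pair of classes, and take equal priors. Under class $a$ the coordinates are independent. Coordinate $\{a,b\}$ has law $N(s\rho,s^2)$ if $a<b$ and $N(-s\rho,s^2)$ if $a>b$. All coordinates not involving $a$ have law $N(0,1)$.

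Comparing $a$ with $b$ by the sign of their coordinate gives

$$\mathrm{OPT}_{k-1}\le(k-1)e^{-\rho^2/2},$$

which can be made arbitrarily small. We claim that a rule on $W$ with disjoint convex regions and risk at most $1/4$ requires

$$\dim W\ge\binom{\lceil k/3\rceil}2.$$

By Markov's inequality, at least $k/3$ classes have error at most $3/8$. For two such classes $a,b$, separate their regions by a hyperplane with unit normal $w\in W$. Write $\sigma_a(w)=(w^T\Sigma_aw)^{1/2}$. The $5/8$ quantile of $N(0,1)$ exceeds $0.3$, so

$$0.3\,(\sigma_a(w)+\sigma_b(w))\le|\langle w,\mu_a-\mu_b\rangle|\le2s\rho\sqrt k.$$

Every coordinate other than $\{a,b\}$ has variance one in at least one of the two classes. Hence the part of $w$ outside coordinate $\{a,b\}$ has Euclidean norm at most $7s\rho\sqrt k=k^{-5/2}$. Its $\ell_1$ norm is at most $k^{-3/2}<1/2<|w_{ab}|$. By diagonal dominance, the normals for all these pairs are linearly independent, which proves the claim.

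### 6.2. Log-concave case

Now let the classes be log-concave, with means $\mu_a$ and positive definite covariances $\Sigma_a$. The two-ellipsoid margin between the means of a pair of classes is

$$\rho_{ab}=\max_{w\ne0}\frac{\langle w,\mu_a-\mu_b\rangle}{\sigma_a(w)+\sigma_b(w)}.$$

By [5, Theorem 2], it is within a factor $\sqrt2$ of $\|\mu_a-\mu_b\|_{\Sigma_a+\Sigma_b}$.

We use two known facts. A real log-concave variable $Z$ with mean zero and variance one has density at most one, and $\Pr(|Z|>t)\le e^{1-t}$ [27]. An isotropic log-concave vector $Z$ in $\mathbb R^n$ satisfies [28]

$$\Pr\big(\big|\|Z\|-\sqrt n\big|\ge t\sqrt n\big)\le C_0e^{-c_0t^3\sqrt n},\qquad0<t\le1, \tag{6.1}$$

with absolute constants $c_0,C_0>0$. Quadratic tests for a single pair of log-concave measures are also studied in [29]. Here all pairs have to be tested on one small subspace.

**Theorem 4.** *For $k$ nondegenerate log-concave classes and $\delta\in(0,1/2]$, there is a subspace $W$ of dimension $O(k\log^{16}k\,\log^3(k/\delta))$ and a classifier on $W$ whose error on each class $a$ is at most*

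$$\delta+\sum_{b\ne a}e^{1-\rho_{ab}/2}.$$

*Both can be constructed from the means and covariances alone.*

*Proof.* Let $u=1+\ln(k/\delta)$. Take any realization of (3.8) with $\varepsilon=\theta=1$ and $T=C_1u^3\Delta^6$, where $C_1$ is a sufficiently large absolute constant. Then $\dim W\le4kR$ has the stated order.

For each pair we construct a test on $W$ whose two errors are at most $\delta/k+e^{1-\rho_{ab}/2}$. The classifier outputs the class that wins all its tests, if there is one. The theorem then follows from the union bound.

*Case 1: $D(a,b)\le L$.* We may assume that $\rho_{ab}>0$. The class $c=r(b)$ belongs to both $C_a$ and $C_b$. In the coordinates of Lemma 3, the projection $\Pi$ fixes $\mu_a$ and $\mu_b$. The estimate for the matrix (3.6) uses only the covariances. It gives $\sigma_a(\Pi w)\le e^{1/2}\sigma_a(w)$, and likewise for $b$.

Projecting an optimal $w$ thus gives a direction in $W$ with margin at least $\rho_{ab}/2$. Divide the segment between the projected means in the ratio of the standard deviations. With this threshold, both errors are at most $e^{1-\rho_{ab}/2}$.

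*Case 2: $D(a,b)>L$.* By (3.3), the vector $\lambda=\lambda_W(a,b)$ satisfies $\Psi(\lambda)>T$.

Suppose first that some $|\lambda_i|\ge6u$. After exchanging the classes if necessary, some nonzero $w\in W$ has $\sigma_a(w)\ge e^{3u}\sigma_b(w)$. Choose $b$ exactly when $|\langle w,x-\mu_b\rangle|\le u\,\sigma_b(w)$. The errors are at most $e^{1-u}$ and $2ue^{-3u}$, and both numbers are at most $\delta/k$.

Otherwise $\varphi(\lambda_i)\le3u/2$ for every $i$. Put $\eta=1/(4\Delta)$. Entries with $|\lambda_i|\le\eta$ contribute at most $R\eta^2/16\le T/2$ to $\Psi(\lambda)$. So at least $T/(3u)$ entries exceed $\eta$ in absolute value, and at least half of those have the same sign.

Restrict the features to the corresponding subspace, of dimension $n\ge T/(6u)$. After exchanging the classes if necessary and changing coordinates, we may assume that $\Sigma_a=I_n$ and $\Sigma_b\preceq e^{-\eta}I_n$. Let $t=\eta/16$. For large $C_1$, the right side of (6.1) is at most $\delta/k$, and $t\sqrt n\ge2u$.

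If $\|\mu_a-\mu_b\|\ge t\sqrt n$, then the bisector of the means has both errors at most $e^{1-u}=\delta/k$. In the remaining case, choose $a$ exactly when $\|x-\mu_a\|>(1-t)\sqrt n$. By (6.1), the error on class $a$ is at most $\delta/k$. On class $b$, with probability at least $1-\delta/k$,

$$\|X-\mu_a\|\le\big(e^{-8t}(1+t)+t\big)\sqrt n\le(1-t)\sqrt n.\qquad\square$$

## 7. Conclusions

We have extended the dimension bound of Fisher and Rao to Gaussian classes with arbitrary covariances. A number of linear features nearly linear in $k$ competes with every classifier that tolerates a fixed relative change of the class ellipsoids. For fixed $\varepsilon$, the dependence on the number of classes, the tolerance and the additive error is optimal up to a factor $\log^4k$. The saving over pairwise methods comes from letting differences of shape carry information, which is why it can require nonconvex decision regions.

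Several questions remain open.

1. Can the factor $\log^4k$ be removed? It is the square of the product of two logarithms, one from Lemma 1 and one from Lemma 2.
2. What is the correct dependence on $\varepsilon$? Theorem 2 gives no information about it.
3. Can a comparable subspace be found efficiently from unlabelled data?
4. Does the greedy step, with thresholds tuned on data, improve on the criteria of [9, 10] for moderate $k$?
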